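# Deciding the K-dimension of a matrix is DC¹-complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

Littlestone's K-dimension, now usually called the Littlestone dimension, is the optimal mistake-bound of a concept class. Schaefer proved that computing it is **PSPACE**-complete for classes given by circuits, and left open its complexity for classes given by matrices. We show that the matrix problem is complete for **DC¹**, the divide-and-conquer class of Akatov and Gottlob. Hardness holds even for approximation within a factor of $2-\varepsilon$, and even on classes of bounded VC dimension. Under the Exponential Time Hypothesis the factor two is a sharp threshold for these classes: a $(2-\varepsilon)$-approximation cannot be computed in time $n^{o(\log n)}$, while a $(2+\varepsilon)$-approximation can be computed in time $n^{O((\log\log n)^4)}$.

## 1 Introduction

Littlestone's mistake-bound model dates from 1988 [10]. A teacher presents points one at a time. For each point the learner guesses whether it belongs to an unknown concept from a known class $\mathcal C$, and is then told the truth. Littlestone proved that the best worst-case number of mistakes is a combinatorial parameter of $\mathcal C$, its K-dimension. Frances and Litman [7] showed that computing this parameter and learning optimally are equivalent up to polynomial time.

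The difficulty of the two tasks depends on how $\mathcal C$ is represented. For circuits, Schaefer [16] proved that deciding the K-dimension is **PSPACE**-complete. For incidence matrices, the problem is **LOGNP**-hard [7] and lies in $\mathbf{NP}\cap\mathbf{DSPACE}(\log^2 n)$ [16]. Here **LOGNP** is the class of Papadimitriou and Yannakakis for which the VC dimension of a matrix is complete [14]. Schaefer left the precise complexity open, doubted that the problem belongs to **LOGNP**, and suggested looking for a logical characterization.

Later work turned to approximation. Manurangsi and Rubinstein [12] showed that some factor $1+\varepsilon$ requires time $n^{\log^{1-o(1)}n}$ under the randomized Exponential Time Hypothesis (ETH). Manurangsi [11] excluded polynomial-time $o(\log n)$-approximations under Gap-ETH. For arbitrary constant factors he obtained a time bound of $n^{\log^{1/3-o(1)}n}$ from ETH, and a tight bound from the Strongish Planted Clique Hypothesis. None of these results is a completeness theorem, and all of them derive the hardness of the K-dimension from, or together with, that of the VC dimension.

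Our main result settles the matrix problem. It is complete for **DC¹**, a class that Akatov and Gottlob [2] introduced to study database queries. The reduction leaves a gap of $2-\varepsilon$, and the classes it produces have bounded VC dimension, so their VC dimension is easy to compute. We obtain a tight time bound for every factor below two from deterministic ETH, and a logical characterization of the kind Schaefer suggested. We also show that, for bounded VC dimension, the factor two cannot be increased unless ETH fails.

## 2 MATRIX K-DIMENSION

A *concept class* $\mathcal C$ is a nonempty family of subsets, called *concepts*, of a finite universe of *points*. A set $X$ of points is *shattered* if every subset of $X$ is the intersection of $X$ with a concept. The size of a largest shattered set is the *VC dimension* $\mathrm{VC}(\mathcal C)$. Logarithms are to base two.

**Definition 2.1** A *decision tree of depth $k$ for $\mathcal C$* is a full binary tree with all leaves at depth $k$, whose inner nodes are labeled with points, and which has the following property. For every path from the root to a leaf, some concept contains the points at which the path turns right and omits those at which it turns left. The *K-dimension* $K(\mathcal C)$ is the largest depth of such a tree.

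We use Littlestone's theorem in both directions: $K(\mathcal C)\le m$ if and only if some deterministic learner makes at most $m$ mistakes on every sequence of points and every target in $\mathcal C$ [10].

As an example, take the subsets of size at most $t$ of a universe of $B\ge t$ points. This class has K-dimension $t$. If $B$ is large and $t/B$ is slightly above $1/2$, the class contains almost all subsets of the universe, yet its dimension is only about half that of the power set. This is the source of the factor two below.

A matrix $C$ over $\{0,1\}$ represents the class whose points are the columns and whose concepts are the rows. We write $K(C)$ and $\mathrm{VC}(C)$ for its dimensions.

**MATRIX K-DIMENSION**

*Instance:* A matrix $C$ over $\{0,1\}$ and a positive integer $k$.

*Question:* Is $K(C)\ge k$?

The class **DC¹** consists of the languages accepted by nondeterministic Turing machines that run in polynomial time, use work space $O(\log n)$, and have an auxiliary stack of height $O(\log^2 n)$. The stack can be read anywhere, but changed only by pushing and popping. The class is contained in $\mathbf{NP}\cap\mathbf{DSPACE}(\log^2n)$ [2, 15]. We need one of its known complete problems.

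**SHALLOW 3-COLORING**

*Instance:* A graph $G$ on $n$ vertices and a rooted forest on the same vertices. Every edge of $G$ joins a vertex to one of its ancestors, and every root-to-leaf path has at most $\log^2 n$ vertices.

*Question:* Is $G$ 3-colorable?

**Theorem 2.2 (Pilipczuk and Wrochna [15, Theorem 3])** SHALLOW 3-COLORING *is* **DC¹**-*complete under logspace reductions.*

Here is our main theorem.

**Theorem 2.3** MATRIX K-DIMENSION *is* **DC¹**-*complete under logspace many-one reductions. Moreover, for every $\varepsilon>0$ there is a constant $d$ such that every $L\in\mathbf{DC^1}$ has a logspace reduction $I\mapsto(C,k)$ with $\mathrm{VC}(C)\le d$ and*

$$
\begin{aligned}
I\in L&\ \Rightarrow\ K(C)\ge k,\\
I\notin L&\ \Rightarrow\ K(C)\le(1/2+\varepsilon)k.
\end{aligned}
$$

Together with the equivalence of Frances and Litman, this determines the complexity of optimal learning.

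**Corollary 2.4** *An optimal mistake-bound learner for matrices is* **DC¹**-*hard under polynomial-time Turing reductions. There is one that runs in polynomial time if and only if $\mathbf{DC^1}\subseteq\mathbf P$.*

The K-dimension of a matrix of size $n$ can be computed exactly in time $n^{O(\log n)}$. The theorem shows that allowing a factor below two does not improve on this.

**Corollary 2.5** *Assume ETH. For every $\varepsilon>0$ there is a $d$ such that no algorithm running in time $n^{o(\log n)}$ approximates the K-dimension within $2-\varepsilon$ on all matrices of VC dimension at most $d$.*

**Proof** Under ETH, 3-colorability of graphs with $m$ vertices cannot be decided in time $2^{o(m)}$ [8]. Given such a graph, with $m$ large, add isolated vertices until there are $2^{\lceil\sqrt m\rceil}$ vertices. As the forest take a path through the old vertices, and make each new vertex a root. Theorem 2.3 turns this instance of SHALLOW 3-COLORING into a matrix of size $n=2^{O(\sqrt m)}$, for which $n^{o(\log n)}=2^{o(m)}$. ♢

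Above two the problem becomes much easier, as we prove in Section 4.

**Theorem 2.6** *For every $\varepsilon>0$, the K-dimension of a matrix of size $n$ and VC dimension $d\ge1$ can be approximated within $2+\varepsilon$ in time $n^{O(d(\log\log n)^4)}$.*

## 3 MATRIX K-DIMENSION is complete for DC¹

We start with three lemmas. The first two turn a **DC¹** problem into a game on a full binary tree. The third supplies the code that will protect the learner's moves in this game.

In the tree of depth $h$, a *node* is a binary string of length at most $h$. The *root* is the empty string, the *leaves* have length $h$, and the other nodes, including the root, are *inner*.

**TREE CSP**

*Instance:* An integer $h\ge1$, a nonempty set $A$ of at most $2^h$ values, and, for every leaf $z\in\{0,1\}^h$, two proper prefixes $p_z,q_z$ of $z$ and the table of a relation $R_z\subseteq A\times A$.

*Question:* Is there an assignment $f$ of values to the inner nodes that *satisfies* every leaf $z$, meaning that $(f(p_z),f(q_z))\in R_z$?

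An instance has length at least $2^h$, so space $O(h)$ is logarithmic. Normal forms similar to the following one appear in [2, 5, 15].

**Lemma 3.1 (Full trees)** TREE CSP *is* **DC¹**-*hard under logspace reductions.*

**Proof** Take an instance of SHALLOW 3-COLORING with $n\ge2$ vertices, and let $\lambda=\lceil\log n\rceil$. (Malformed instances can be recognized in logarithmic space.) Number the vertices in preorder, using strings of $\lambda$ bits. The numbers of a vertex $x$ and its descendants form an interval $I_x$. Let $\rho(x)$ be the longest common prefix of the strings in $I_x$, and let $d(x)<\lambda^2$ be the number of proper ancestors of $x$.

If $x$ is an ancestor of $y$, then $\rho(x)$ is a prefix of $\rho(y)$. Suppose next that $\rho(x)=\rho(y)=\tau$. Then $I_x$ and $I_y$ intersect: both contain $\tau$ if $|\tau|=\lambda$, and both contain $\tau10\cdots0$ otherwise. Hence one of $x,y$ is an ancestor of the other, or they are equal. It follows that $\rho(x)$ and $d(x)$ together determine $x$.

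Define a word $\pi(x)$ over $\{0,1,\#\}$ by walking down the forest to $x$. At each vertex $y$ of the walk, append the bits by which $\rho(y)$ extends the $\rho$-value of its parent (all of $\rho(y)$ at a root). Then append $\#$ if $\lambda$ divides $d(y)$.

Thus $\pi(x)$ is $\rho(x)$ with $1+\lfloor d(x)/\lambda\rfloor\le\lambda$ copies of $\#$ inserted. The map $\pi$ sends ancestors to prefixes, and the pair $(\pi(x),\,d(x)\bmod\lambda)$ determines $x$. Using two bits per letter, we regard $\pi(x)$ as a binary string of length at most $4\lambda$.

Let $h=6\lambda$ and $A=\{1,2,3\}^\lambda$. We store the color of $x$ in coordinate $d(x)\bmod\lambda$ of the value at $\pi(x)$. No two vertices use the same place.

For each edge $\{x,y\}$, with $x$ an ancestor of $y$, form a leaf $z$ by padding $\pi(y)$ with zeros to length $4\lambda$ and appending the numbers of $x$ and $y$. Set $p_z=\pi(x)$ and $q_z=\pi(y)$, and let $R_z$ require the two stored colors to differ. Different edges get different leaves. The remaining leaves get the relation $A\times A$, with $p_z$ and $q_z$ the root.

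This instance has a solution exactly if $G$ is 3-colorable. Preorder numbers, depths and numbers of descendants in a forest are computable in logarithmic space, and so is the instance. ♢

A *position* is a pair $(u,g)$, where $u$ is a node and $g$ assigns values to the proper prefixes of $u$. It is *hopeless* if no assignment extending $g$ satisfies all leaves that have $u$ as a prefix. If the instance has no solution, the position at the root is hopeless. A position $(z,g)$ at a leaf is hopeless exactly if $(g(p_z),g(q_z))\notin R_z$.

**Lemma 3.2 (Descent)** *Let $(u,g)$ be hopeless, with $u$ inner, and let $g'$ extend $g$ by any value at $u$. Then $(u0,g')$ or $(u1,g')$ is hopeless.*

**Proof** Otherwise there are extensions $f_0,f_1$ of $g'$ satisfying the leaves below $u0$ and $u1$, respectively. Use $f_1$ on the nodes that begin with $u1$ and $f_0$ elsewhere. This assignment extends $g$ and satisfies every leaf below $u$. ♢

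Now fix an integer $b\ge2$ and the alphabet

$$\Gamma=\{0,1,*\}\cup\{[1],\dots,[b^2]\}.$$

Let $M=|\Gamma|^b$, and let $B$ be a power of two with $B\ge b(2M+1)$. These are constants that depend only on $b$. A *block* is a string in $\{0,1\}^B$.

Assign to the words $s\in\Gamma^b$ distinct rows $e_s$ of a $B\times B$ Hadamard matrix, written as blocks. Call $s$ *close* to a block $y$ if $e_s$ and $y$ agree in at least $(1/2+1/b)B$ places. The following list-decoding bound is standard.

**Lemma 3.3 (Short lists)** *At most $b^2$ words are close to any one block.*

**Proof** View blocks as $\pm1$ vectors. The $e_s$ are orthogonal, so $\sum_s\langle e_s,y\rangle^2\le B^2$. Each close word contributes at least $4B^2/b^2$. ♢

For every block $y$, fix a list $s_1(y),\dots,s_{b^2}(y)$ of words in $\Gamma^b$ that includes all words close to $y$.

We can now prove Theorem 2.3, beginning with membership in **DC¹**. Reject if $C$ has fewer than $2^k$ rows. Otherwise $k\le\log n$, and $K(C)\ge k$ says that

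$$(\exists x_1)(\forall b_1)\cdots(\exists x_k)(\forall b_k)(\exists y)(\forall i\le k)\,[C_{y,x_i}=b_i],\tag{1}$$

where the $x_i$ are columns, the $b_i$ are bits, and $y$ is a row. Traverse the tree of choices of the $b_i$ depth first. Guess a column on entering each inner node, and keep the current sequence $x_1,b_1,\dots,x_i,b_i$ on the stack. At a leaf, guess a row and check it by reading the stack. This takes polynomial time, logarithmic work space, and stack height $O(\log^2n)$.

The rest of the theorem follows from Lemma 3.1 and the next lemma, with $b>\max\{10,5/\varepsilon\}$.

**Lemma 3.4** *From an instance of* TREE CSP *we can compute in logarithmic space a matrix $C$ and a number $k=O(h)$ such that*

1. *if the instance has a solution, then $K(C)\ge k$;*
2. *if it has no solution, then $K(C)\le(1/2+5/b)k$;*
3. *$\mathrm{VC}(C)$ is bounded by a function of $b$ alone.*

The plan is that the teacher's points reveal values, while the labels record the learner's descent to a violated leaf. The obstacle is that a teacher who wants only slightly more than $k/2$ mistakes can skip parts of the game and dictate almost half of the labels. We therefore let the learner maintain a *name* for its current node. The name grows by one letter for each block of labels, and loses $b$ letters whenever the block is close to a codeword of the learner's choice. Only a constant number of nodes have short names at any time, so a point can carry values for all of them.

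Several ingredients have precedents. Mossel and Umans [13] used list-decodable codes to reach the factor two for the VC dimension of circuits. Points that carry partial assignments, and concepts that test a few constraints, occur in [12]. Replacing a message by its index in the receiver's list is an idea from coding with feedback [1]. Kalai, Lewko and Rao [9] used interactive coding to protect a game against overruled moves.

**Proof** Let $r=bh$ and $k=Br$. A *history* is a sequence of at most $r$ blocks. It is *complete* if it has exactly $r$ blocks. For a complete history $Y=y_1\cdots y_r$, write $Y_t=y_1\cdots y_t$.

*Names.* For a history $v$ and a word $w\in\Gamma^*$ we define a node $N_v(w)$. If $v$ or $w$ is empty, it is the root. For a block $y$, a bit $c$, and $1\le i\le b^2$, let

$$
\begin{aligned}
N_{vy}(*\,w)&=N_v(w),\\
N_{vy}([i]\,w)&=N_v(s_i(y)\,w),\\
N_{vy}(c\,w)&=\begin{cases}N_v(w)\,c&\text{if $N_v(w)$ is inner,}\\ N_v(w)&\text{otherwise.}\end{cases}
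\end{aligned}
$$

A word is *short* if it has fewer than $b$ letters. A node is *active* for $v$ if it equals $N_v(w)$ for some short $w$. At most $M$ nodes are active for $v$, and the root is always one of them.

A leaf is *tested* by a complete history $Y$ if it is active for at least $h$ of the histories $Y_0,\dots,Y_{r-1}$. At most $Mr/h=bM$ leaves are tested. Let $D(Y)$ consist of the nodes $p_z,q_z$ of the tested leaves $z$. Then $|D(Y)|\le2bM$.

*The class.* A point is a triple $(v,j,\alpha)$, where $v$ is a history that is not complete, $1\le j\le B$, and $\alpha$ assigns values in $A$ to the inner nodes active for $v$.

There is a concept $C_{Y,\sigma}$ for every complete history $Y$ and every $\sigma:D(Y)\to A$ that satisfies all leaves tested by $Y$. It contains $(v,j,\alpha)$ if and only if

- (a) $v=Y_t$, where $t$ is the number of blocks in $v$;
- (b) bit $j$ of $y_{t+1}$ is $1$; and
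- (c) $\alpha$ and $\sigma$ agree wherever both are defined.

We also include the empty concept. Let $C$ be the incidence matrix of this class.

Points and concepts have descriptions of $O(h)$ bits. We can compute $N_v(w)$ for short $w$ in space $O(h)$ by unwinding its definition. Each of the at most $r$ steps removes a block from $v$, adds at most $b$ letters to the word, and records at most one bit $c$. Hence the active nodes, the tested leaves, and the whole matrix are computable in logarithmic space.

*Proof of 1.* Let $f$ be a solution. Identify the nodes of a full binary tree of depth $k$ with binary strings. If a string consists of a history $v$ followed by $j-1<B$ further bits, and is not a leaf, label it with $(v,j,\alpha)$, where $\alpha$ is the appropriate restriction of $f$.

A leaf of this tree is a complete history $Y$. Let $\sigma$ be the restriction of $f$ to $D(Y)$. Then $C_{Y,\sigma}$ is a concept, and (a) and (c) hold for every point on the path to $Y$. By (b), the concept contains exactly those points at which the path turns right. So $K(C)\ge k$.

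*Proof of 2.* Suppose there is no solution. We describe a learner that stores

- a set $W(p)\subseteq A$ for every inner node $p$, initially empty;
- a history $v^*$, initially empty;
- a hopeless position $(u,g)$, initially at the root;
- a word $w$ with $N_{v^*}(w)=u$, initially empty;
- a guess $y^*$ for the block after $v^*$, initially $0^B$.

Call $\alpha$ *safe* if every $p$ in its domain has $\alpha(p)\in W(p)$ or $|W(p)|\ge2$. Call $(v,j,\alpha)$ *familiar* if $\alpha$ is safe and $v$ is a prefix of $v^*$, possibly $v^*$ itself.

On a familiar point the learner answers with bit $j$ of the block that follows $v$ in $v^*y^*$. On any other point it answers $0$. It changes its state only after a mistake.

After a mistake on a familiar point it flips bit $j$ of $y^*$. After a mistake on an unfamiliar point it adds $\alpha(p)$ to $W(p)$ for every $p$ in the domain of $\alpha$. Then, if $v$ properly extends $v^*$, it appends the missing blocks to $v^*$ one at a time. With each appended block $y$ it makes the first of the following moves that applies.

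- **Shorten.** If $w=sw'$, where $|s|=b$ and $s$ is close to $y$, choose $i$ with $s=s_i(y)$ and replace $w$ by $[i]w'$.
- **Descend.** If $w$ is short, $u$ is inner, and $W(u)\neq\emptyset$, extend $g$ to $u$ by a value from $W(u)$. By Lemma 3.2, choose $c$ so that $(uc,g)$ is hopeless. Replace $u$ by $uc$ and $w$ by $cw$.
- **Wait.** Replace $w$ by $*w$.

Each move preserves $N_{v^*}(w)=u$. After the move the learner resets $y^*$. If the new $w$ is short, then $y^*=0^B$. Otherwise $y^*$ is the complement of $e_s$, where $s$ consists of the first $b$ letters of $w$.

If the target is empty, there are no mistakes, since no point is familiar while $W(\text{root})$ is empty. So fix a target $C_{Y,\sigma}$ and a finite sequence of points.

An unfamiliar point that causes a mistake belongs to the target. By (a), $v^*$ therefore remains a proper prefix of $Y$. By (c), we have at all times

$$W(p)\subseteq\{\sigma(p)\}\qquad\text{for every }p\in D(Y).\tag{2}$$

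Each mistake on an unfamiliar point does at least one of two things. It lengthens $v^*$, or it adds a first or second element to $W(p)$ for some $p$ that is active for one of $Y_0,\dots,Y_{r-1}$. The number of these mistakes is thus at most

$$r+2Mr\le k/b.\tag{3}$$

We turn to familiar points. By (2), every safe $\alpha$ satisfies (c). The correct label of a familiar point $(Y_t,j,\alpha)$ is therefore bit $j$ of $y_{t+1}$. So a mistake on it requires $Y_t=v^*$, and corrects a wrong bit of $y^*$.

Let *stage* $t$ be the period during which $v^*=Y_t$. A stage may contain no points at all. For the purpose of counting, let the learner append the remaining blocks of $Y$ after the last point, using the same three moves. There are then exactly $r$ stages, $t=0,\dots,r-1$, and each ends with a move. Within a stage $u$ and $w$ are fixed, and there are at most $B$ mistakes on familiar points. Every stage is of one of five kinds.

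(i) *It ends with Shorten.* This move changes $|w|$ by $1-b$, and the other two change it by $+1$. The length starts at zero and is never negative, so there are at most $r/b=h$ such stages.

(ii) *It ends with Descend.* There are at most $h$ such stages.

(iii) *The word $w$ is short and $u$ is a leaf.* Once $u$ is a leaf it never changes. So all these stages concern the same leaf $z$, which is active in each of them. Suppose there are at least $h$ of them. Then $Y$ tests $z$. Every value $g(p)$ was taken from $W(p)$, so by (2) the assignments $g$ and $\sigma$ agree on $p_z$ and $q_z$. This is impossible, since $\sigma$ satisfies $z$ and $(z,g)$ is hopeless. Hence there are fewer than $h$ such stages.

(iv) *The word $w$ is short, $u$ is inner, and the stage ends with Wait.* Then $W(u)$ is empty throughout the stage. Since $u$ is active for $Y_t$, no point with history $Y_t$ is familiar. The stage has no mistakes on familiar points.

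(v) *The word $w$ is not short and the stage ends with Wait.* Then the word $s$ formed by the first $b$ letters of $w$ is not close to $y_{t+1}$. The guess $y^*$ starts as the complement of $e_s$, so it is wrong exactly where $e_s$ and $y_{t+1}$ agree. The stage has fewer than $(1/2+1/b)B$ mistakes on familiar points.

Altogether the familiar points cause at most

$$3hB+(1/2+1/b)Br=(1/2+4/b)k$$

mistakes. Adding (3) gives $K(C)\le(1/2+5/b)k$.

*Proof of 3.* Let $X$ be a shattered set of $m+1$ points. Some concept contains all of $X$, so the histories occurring in $X$ are prefixes of one another. Choose $x_0\in X$ with a longest history $v$. The concepts containing $x_0$ cut out all $2^m$ subsets of $X'=X\setminus\{x_0\}$.

If $C_{Y,\sigma}$ contains $x_0$, then $v$ is a prefix of $Y$. So (a) holds for all points of $X'$, and the set of those satisfying (b) is determined by the block that follows $v$ in $Y$.

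For each of the at most $2bM$ pairs $(p,a)$ with $\sigma(p)=a$, condition (c) excludes the points of $X'$ that assign to $p$ a value other than $a$. At most $Mm$ nodes, and at most $Mm$ pairs of a node and a value, occur in $X'$. As $(p,a)$ varies, the excluded set therefore takes at most $2Mm+1$ forms: one for each pair that occurs, one for each occurring node combined with any other value, and the empty set. Hence

$$2^m\le2^B(2Mm+1)^{2bM},$$

which bounds $m$ in terms of $b$. ♢

## 4 The factor two is optimal for bounded VC dimension

To prove Theorem 2.6 we solve a version of the learning game in which only a few past answers are remembered. An *example* is a point together with a label. The following lemma is the usual merge-and-halve construction for data streams (see [3]). We include the proof to fix the parameters.

**Lemma 4.1 (Forgetting)** *Let $\mathcal C$ have VC dimension $d\ge1$, and let $k\ge1$ and $\delta>0$. Put $\ell=\lceil\log(k+1)\rceil$, $s=\lceil d\ell^3/\delta^2\rceil$ and $m=2s\ell$. There is a deterministic rule that reads $k$ examples one at a time and after each retains at most $m$ examples, chosen from the new one and those retained before, with the following property. A concept that agrees with all examples retained at the end disagrees with at most $\delta k$ of those read.*

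**Proof** Keep lists $L_0,\dots,L_{\ell-1}$, where entries of $L_i$ have weight $2^i$. New examples enter $L_0$. Whenever $L_i$ reaches $2s$ entries, pair them up, move one entry of each pair to $L_{i+1}$, and discard the other. The total weight equals the number of examples read. This is less than $2^\ell$, so $\ell$ lists suffice.

Consider one such halving and one concept. Let $Z$ be the number of discarded entries with which the concept disagrees, minus the number of moved entries with which it disagrees. The halving lowers the weight of its disagreements by $2^iZ$.

If we choose at random in each pair, then $Z$ is a sum of $s$ independent variables in $[-1,1]$ with mean zero. By Hoeffding's inequality, $Z>2\sqrt{sd\ell}$ has probability at most $e^{-2d\ell}$. By the Sauer–Shelah lemma, the concepts induce at most $(k+1)^d\le2^{d\ell}$ patterns on the list. So some choice has $Z\le2\sqrt{sd\ell}$ for all concepts, and the rule takes the first such choice.

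The list $L_i$ is halved at most $k/(2^{i+1}s)$ times. In total, the weight of any concept's disagreements is lowered by at most $\ell k\sqrt{d\ell/s}\le\delta k$. ♢

**Proof of Theorem 2.6** Fix $0<\eta<1/2$. It suffices to give a test that, for $1\le k\le\log n$, accepts if $K(C)\ge k$ and rejects if $K(C)\le(1/2-\eta)k$. For small $\eta$, the largest accepted $k$ (or $0$ if there is none) is then within a factor $2+\varepsilon$ of $K(C)$.

Choose $0<\delta<1/2$ whose binary entropy is at most $\eta^2$. Compute $d$ in time $n^{O(d)}$ by trying sets of increasing size, and take $m$ from Lemma 4.1.

Let $T$ be a set of at most $m$ examples. Call $T$ *$0$-viable* if some concept agrees with it. Call it *$(i+1)$-viable* if there is a point $x$ such that, for both labels $a$, every subset of $T\cup\{(x,a)\}$ of size at most $m$ is $i$-viable. The test accepts if the empty set is $k$-viable. Dynamic programming decides this in time $n^{O(m)}$, which is within the stated bound.

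If the concepts agreeing with $T$ have a decision tree of depth $i$, then $T$ is $i$-viable, by induction on $i$. So the test accepts when $K(C)\ge k$.

Conversely, suppose it accepts. We label a full binary tree of depth $k$ from the top. At a node of depth $t$, run the rule of Lemma 4.1 on the $t$ examples along the path. Inductively, the retained set is $(k-t)$-viable. If $t<k$, label the node with a point witnessing this. At a leaf the retained set is $0$-viable, so some concept disagrees with the path in at most $\delta k$ places.

We now count paths, following the argument of Ben-David, Pál and Shalev-Shwartz [4]. Fix an optimal learner. For each path choose a concept as above, and let $E$ be the set of places where it disagrees with the path. Let $F$ be the set of places where the learner errs when taught this concept on the points of the path. Then $|E|\le\delta k$ and $|F|\le K(C)$.

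The pair $(E,F)$ determines the path. At each step, the learner's answer and $F$ give the concept's label, and this label and $E$ give the direction. If $K(C)\le(1/2-\eta)k$, the standard bounds on binomial sums would yield

$$2^k\le\sum_{i\le\delta k}\binom ki\cdot\sum_{i\le K(C)}\binom ki\le2^{\eta^2k}\cdot2^ke^{-2\eta^2k}<2^k.$$

Hence $K(C)>(1/2-\eta)k$ whenever the test accepts. ♢

## 5 Comparison between the dimensions

Moving all the quantifiers $\exists x_i$ in (1) to the front gives the statement $\mathrm{VC}(C)\ge k$. Formulas of that shape, with $\log n$ existential choices followed by $\forall\exists\forall$, are the basis of **LOGNP** [14]. Schaefer [16] noted that no comparable result was known for the K-dimension. Theorem 2.3 provides one.

**Corollary 5.1** *The following are equivalent for a language $L$. In 2 and 3, $k=c\lceil\log(|I|+2)\rceil$ for some constant $c$, the $b_i$ are bits, and the $x_i$ and $y$ are strings of $k$ bits.*

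1. *$L\in\mathbf{DC^1}$.*
2. *For some predicate $\varphi$ decidable in logarithmic space,*
$$I\in L\iff(\exists x_1)(\forall b_1)\cdots(\exists x_k)(\forall b_k)(\exists y)(\forall i\le k)\ \varphi(I,i,x_i,b_i,y).$$
3. *For some predicate $\psi$ in* **NL**,
$$I\in L\iff(\exists x_1)(\forall b_1)\cdots(\exists x_k)(\forall b_k)\ \psi(I,x_1,b_1,\dots,x_k,b_k).$$

**Proof** Assume 1, and let $(C,k')$ be the result of applying our reduction to $I$. Choose $c$ so that $k\ge k'$ and all rows and columns have $k$-bit indices. Let $\varphi$ say that either $i>k'$, or $y$ is a row, $x_i$ is a column, and $C_{y,x_i}=b_i$. By (1) this gives 2.

Statement 2 implies 3, since the last two quantifiers can be evaluated in logarithmic space.

To get from 3 to 1, use the traversal that follows (1). At each leaf run the machine for $\psi$, reading the stack as part of its input. ♢

This supports Schaefer's doubt about **LOGNP**. By Theorem 2.3, MATRIX K-DIMENSION belongs to **LOGNP** if and only if all of **DC¹** does. Consider the problem of whether a Boolean formula of size $n$ has a satisfying assignment of a given weight at most $\log n$. It has the form in 3, whatever the depth of the formula. Its restrictions to fixed depths define the LOG hierarchy of Flum, Grohe and Weyer [6], whose third level is **LOGNP**. A polynomial-time many-one reduction from the K-dimension of matrices to their VC dimension would therefore collapse this hierarchy to its third level.

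Two questions remain. The bound on the VC dimension in Theorem 2.3 is large, and we do not know the least bound for which the exact problem stays complete. We also do not know whether some factor above two is **DC¹**-hard when the VC dimension is unrestricted. By Theorem 2.6, a reduction showing this would have to produce classes of unbounded VC dimension, unless ETH fails.
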